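# Qubit Circuits are Hard to Learn for All but Three Kinds of Gate Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dalmau determined the finite boolean bases over which circuits can be learned with queries. We settle the same question for circuits on qubits. Fix a finite, inverse-closed set of qubit gates of any arities, with algebraic entries, and consider circuits with arbitrary wiring and no ancillas. We prove a *dichotomy theorem*. If, after a one-qubit change of coordinates, the gates are all non-entangling, all Clifford, or all affine permutations with phases, then the circuits can be learned from queries in quantum polynomial time, in diamond distance. For every other set, learning polynomial-size circuits takes exponentially many queries, and if quantum-secure one-way functions exist the circuits cannot even be PAC-predicted with queries. Each hard set that is not monomial in any coordinates is as hard to predict as a universal one. We also prove a dichotomy for wires of any dimension, restricted to gates whose eigenvalue ratios generate a torsion-free group.

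## 1 Introduction

Learning an unknown quantum circuit from black-box access is a basic task of quantum learning theory. For universal gates it is intractable under cryptographic assumptions [26]. Efficient algorithms are known for special families, such as Clifford circuits [18, 20] and circuits of constant depth [14].

For boolean formulas and circuits, Dalmau [8] replaced the search for such families by a classification. He let the basis of gates vary and showed that conjunctive, disjunctive and linear bases are learnable, while all others are cryptographically hard even with membership queries. We ask his question for quantum gates.

Let $F$ be a finite, inverse-closed set of qubit gates with algebraic entries, and let $\mathrm{CIR}(F)$ be the class of ancilla-free circuits built from these gates and swaps. We show that $\mathrm{CIR}(F)$ is polynomially learnable if and only if, after conjugating every wire by the same one-qubit unitary, one of the following holds.

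(a) Every gate is a product of one-qubit gates and swaps.

(b) Every gate is a Clifford gate, up to a global phase.

(c) Every gate has the form $|x\rangle\mapsto\theta(x)|Ax+b\rangle$, with $A,b$ over $\mathbb F_2$ and arbitrary phases $\theta(x)$.

For example, CNOT together with any diagonal gates is learnable. The Fredkin gate is not, and neither is $\sqrt{\mathrm{SWAP}}$ with its inverse.

The negative side is unconditional for worst-case error. For prediction on average it needs only quantum-secure one-way functions. As in [8], no constants are available: the learner controls every wire and sees every output. It is therefore not enough to simulate a hard circuit on a code space, because a query outside that space might expose the simulation. We construct circuits that act as the identity outside the code space. The same construction shows that every hard non-monomial basis is complete for prediction.

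Dalmau's proof rests on Post's lattice. Aaronson, Grier and Schaeffer [1] asked for a quantum counterpart of that lattice. We need a coarse version of it, and since we know of no published proof we give one in full. Bases that generate infinite groups are handled through their Lie algebras. A basis that generates only finite groups is shown to preserve the tensor powers of an arithmetic lattice of rank two, and we study these powers through an isoperimetric inequality for heights. This approach is suggested by the description of Clifford groups as automorphism groups of tensor powers of a lattice [21, 16]. Invariant theory has been applied to heights in tensor products by Bost and Chen [7], among others.

For wires of dimension above two we obtain a dichotomy for torsion-free gates (Theorem 5). General bases in those dimensions are not classified here.

Related classifications concern reversible gates [1], Clifford gates [13], and fitting and learning problems over boolean bases [24]. Liu and Meng [19] give a dichotomy for exact circuit amplitudes, in which product, monomial and Clifford gates also appear.

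## 2 Learning Preliminaries

A *wire* is a copy of $\mathbb C^d$, and $d=2$ unless stated otherwise. A *gate* is a unitary on finitely many wires with algebraic entries. A *basis* is a finite set of gates closed under inversion. A circuit of size $s$ in $\mathrm{CIR}(F)$ is a product of $s$ swaps and gates of $F$, applied to arbitrary tuples of distinct wires.

A *plain query* applies the unknown circuit $U$. A *strong query* applies a controlled version of $U$, $U^\dagger$, $\bar U$ or $U^T$. Our algorithms use plain queries, and our lower bounds allow strong ones.

The class $\mathrm{CIR}(F)$ is *polynomially learnable* if a quantum algorithm does the following in time $\mathrm{poly}(n,s,1/\varepsilon)$. Given plain queries to a circuit $U$ of size at most $s$ on $n$ wires, it outputs with probability $1-\varepsilon$ a circuit within diamond distance $\varepsilon$ of $U$. The output may use universal gates and ancillas.

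An *experiment* is a description of a circuit that calls $U$ once and outputs a bit. A *predictor* gets strong queries and samples of experiments with their outcomes. The samples come from an unknown distribution on experiments of size at most $s$. After its last query the predictor receives a fresh experiment, and must estimate its acceptance probability within $\varepsilon$, with probability $1-\varepsilon$. The class is *polynomially predictable* if there is a quantum predictor running in time $\mathrm{poly}(n,s,1/\varepsilon)$. Learnable classes are predictable.

**Definition 1** *A basis $F$ hides a class of boolean circuits if each $f$ in the class, with $n$ inputs and size $s$, has a unitary $U_f$ on $O(n+s)$ wires such that:*

1. *For every $N$, $U_f$ is within $2^{-N}$ of a circuit in $\mathrm{CIR}(F)$ of size $\mathrm{poly}(n,s,N)$.*
2. *A strong query to $U_f$ can be performed with $O(1)$ quantum membership queries to $f$.*
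3. *For every $x$ one can construct an experiment $e_x$ that accepts with probability $f(x)$.*

*The procedures in (2) and (3) run in polynomial time, use fixed algebraic gates, and depend on $f$ only through $n$ and $s$.*

**Lemma 1** *If $F$ hides boolean formulas, then learning polynomial-size $n$-wire circuits over $F$ with $\varepsilon=1/4$ takes $2^{\Omega(n)}$ strong queries. If $F$ hides a class containing a quantum-secure pseudorandom function, then $\mathrm{CIR}(F)$ is not polynomially predictable.*

**Proof.** Take $N=2n$, which makes the approximation error negligible in both arguments. By (3), a learner identifies $f$. For the point functions $f(x)=[x=z]$ this takes $\Omega(2^{n/2})$ queries [6]; the same observation is used in [14].

A predictor run on the experiments $e_x$, with $x$ uniform, guesses $f$ at a fresh point with constant advantage. This is impossible for a random function, so the predictor distinguishes $f$ from one (see [2]). ∎

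Quantum-secure pseudorandom functions exist if quantum-secure one-way functions do [25].

## 3 Gate Groups

Multiply each gate by a phase so that it has determinant $1$. Let $\Gamma_n$ be the group generated on $n$ wires by these gates and the swaps. We identify an operator $x$ with $x\otimes 1$ and put $\Gamma=\bigcup\Gamma_n$.

Let $\mathfrak g$ be the set of Hermitian $X$ such that $e^{i\mathbb RX}$ lies in the closure of some $\Gamma_n$. It is a Lie algebra of traceless operators under the bracket $i[X,Y]$, and it is invariant under conjugation by $\Gamma$. It is zero exactly when every $\Gamma_n$ is finite.

A qubit basis is *local*, *Clifford* or *affine* if it satisfies (a), (b) or (c) in suitable one-qubit coordinates. It is *monomial* if in suitable coordinates every gate is a permutation matrix with phases.

**Lemma 2** *Let $F$ be a qubit basis.*

1. *Suppose that, for each of its wires, each gate conjugates two noncommuting Hermitian operators on that wire to one-wire operators. Then $F$ is local.*
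2. *If a set of diagonal operators, not all scalar, is invariant under conjugation by $\Gamma$, then $F$ is monomial.*
3. *Let $\mathcal A$ be a set of unitaries, not all scalar, invariant under inversion and under conjugation by $\Gamma$. If any two of them commute up to a scalar, then $F$ is monomial or Clifford.*

**Proof.** (1) The two operators generate the algebra of their wire, and their images lie on a common wire. So the gate permutes the one-wire algebras.

(2) Take a member $Z\otimes a+1\otimes a'$ with $a\ne0$. Move it so that it meets a gate $g$ only in the displayed wire $i$. Its conjugate is diagonal, so $gZ_ig^\dagger$ is diagonal. Hence $g$ normalizes the diagonal algebra.

(3) The *slices* of $x$ at a wire are the $2\times2$ matrices obtained by applying linear functionals to its other tensor factors. Place $x,y\in\mathcal A$ so that they share one wire. Then $xy=\omega yx$ gives $ab=\omega ba$ for all slices $a$ of $x$ and $b$ of $y$.

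When $y$ is a copy of $x^{-1}$, the trace of $aa^\dagger$ shows that $\omega=1$. So the slices of $x$ at a wire are commuting normal matrices. Unless they are all scalar, they have a unique pair of common eigenlines, which we call their axis. If only one axis occurs, apply (2).

Otherwise compare two slice spaces with different axes, in coordinates where the first is diagonal. A nonscalar $b$ in the second has both off-diagonal entries nonzero. This forces $\omega=-1$ and makes every $a$ in the first space a multiple of $Z$. Thus every nonscalar slice space is spanned by a reflection, and reflections with different axes anticommute. In suitable coordinates $\mathcal A$ therefore consists of multiples of Pauli strings, and both $X$ and $Z$ occur. The argument of (2) shows that $gX_ig^\dagger$ and $gZ_ig^\dagger$ are Pauli strings up to sign. ∎

### 3.1 Infinite Case

The dimension $d$ is arbitrary until Proposition 1. Write $X\in\mathfrak g$ as $\sum_SX_S$, where $X_S$ is traceless on each wire of $S$ and is the identity elsewhere. We view $X_S$ as a real tensor with $|S|$ legs. Let $L_j$ be the span of all $j$-leg tensors obtained from such components by contracting the other legs with vectors.

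Suppose $X$ and $X'$ share only the wire $t$. For $t\in S\cap S'$, the component of their bracket on $S\cup S'$ is obtained from $X_S$ and $X'_{S'}$ by bracketing the legs at $t$. Hence

$$\text{bracketing one leg of } L_j \text{ with one leg of } L_l \text{ gives elements of } L_{j+l-1}.\tag{1}$$

In particular $\mathfrak l=L_1$ is a compact Lie algebra, and $L_j\subseteq\mathfrak l^{\otimes j}$. Write $\mathfrak l=\mathfrak z\oplus\bigoplus_a\mathfrak s_a$, with $\mathfrak z$ the center and the $\mathfrak s_a$ simple. We call $F$ *interacting* if $L_2\not\subseteq\mathfrak z\otimes\mathfrak z$.

**Lemma 3** *Let $F$ be interacting. There is a nonempty family of commuting projectors $P_j\neq0,1$ on one set of wires, and there are commuting nonzero representations $\rho_j$ of $\mathfrak{su}(2)$ on a disjoint set, such that*
$$\sum_jP_j\otimes\rho_j(\xi)\in\mathfrak g\qquad\text{for all }\xi.$$
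*For $d=2$ one term suffices, with $P$ the projector onto total spin zero of four wires.*

**Proof.** The maps $\mathrm{ad}\,\mathfrak s_a$ generate $\mathrm{End}(\mathfrak s_a)$ and kill the other summands of $\mathfrak l$. By (1), the projection of $L_2$ to $\mathfrak l\otimes\mathfrak s_a$ is therefore contained in $L_2$, and equals $\mathfrak w_a\otimes\mathfrak s_a$ for an ideal $\mathfrak w_a$ of $\mathfrak l$. Bracketing last legs gives
$$\mathfrak w_a^{\otimes j}\otimes\mathfrak s_a\subseteq L_{j+1}.\tag{2}$$

If $\mathfrak s_b\subseteq\mathfrak w_a$, then contracting the last leg in (2), with $j=2$, gives $\mathfrak w_a\subseteq\mathfrak w_b$. Since $L_2$ is symmetric, also $\mathfrak s_a\subseteq\mathfrak w_b$, and so $\mathfrak w_a=\mathfrak w_b$. It follows that when $\mathfrak w_a\ne\mathfrak w_b$, the ideals $\mathfrak s_a+\mathfrak w_a$ and $\mathfrak s_b+\mathfrak w_b$ share no simple summand. They then commute.

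Let $r=\max\dim\mathfrak w_a\ge1$. For each distinct $r$-dimensional $\mathfrak w$ among the $\mathfrak w_a$, choose a basis $w_1,\dots,w_r$. Let $\Omega_{\mathfrak w}$ be the antisymmetrization of $1\otimes w_1\otimes\dots\otimes w_r$. It is nonzero and Hermitian. It is singular, because it kills $v^{\otimes(r+1)}$ for an eigenvector $v$ of $w_1$.

The bracket of two elements that share only the wire $t$ is a sum $\sum_aX_a$, where $X_a$ lies in $\mathfrak s_a$ on wire $t$ and in $\mathbb R1\oplus\mathfrak w_a$ on every other wire. Antisymmetrize it over $r+1$ wires other than $t$, one of them unused. The result lies in $\mathfrak g$ and has the form
$$\sum_{\mathfrak w}\Omega_{\mathfrak w}\otimes Y_{\mathfrak w}.$$
Operators with different subscripts commute.

Fix $a$ with $\dim\mathfrak w_a=r$. By (2), as the two elements vary, the $\mathfrak s_a$-parts of the contractions of $Y_{\mathfrak w_a}$ to the leg $t$ span $\mathfrak s_a$. Now bracket two such sums that share only $t$ and the $r+1$ antisymmetrized wires. This gives elements $\sum\Omega_{\mathfrak w}^2\otimes Y_{\mathfrak w}$ with the same spanning property. Among these, suitably placed, we can pick two whose coefficients $Y_{\mathfrak w_a},Y'_{\mathfrak w_a}$ do not commute.

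Let $\mathfrak h_{\mathfrak w}$ be the Lie algebra generated by $Y_{\mathfrak w}$ and $Y'_{\mathfrak w}$. Let $P_{\mathfrak w,\lambda}$ be the spectral projectors of $\Omega_{\mathfrak w}^2$ for its eigenvalues $\lambda>0$. The tuples $(\lambda Y_{\mathfrak w})$ and $(\lambda Y'_{\mathfrak w})$ generate a nonabelian subalgebra $\mathfrak m$ of $\bigoplus_{\mathfrak w,\lambda}\mathfrak h_{\mathfrak w}$. The map $(Z_{\mathfrak w,\lambda})\mapsto\sum P_{\mathfrak w,\lambda}\otimes Z_{\mathfrak w,\lambda}$ sends $\mathfrak m$ into $\mathfrak g$.

Take a simple ideal of $\mathfrak m$. Each coordinate maps it to zero or onto a simple ideal of $\mathfrak h_{\mathfrak w}$. If the coordinates $(\mathfrak w,\lambda)$ and $(\mathfrak w,\lambda')$ gave the same ideal, an automorphism of that ideal would multiply its generators by $\lambda'/\lambda$. Automorphisms preserve the Killing form, so $\lambda=\lambda'$. The nonzero images therefore commute, and we restrict to a copy of $\mathfrak{su}(2)$.

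For $d=2$ we have $r=3$. The operator $\Omega$ commutes with $SU(2)$ and changes sign under conjugation by a swap. The multiplicity spaces of spins $2,1,0$ are irreducible representations of $S_4$ of dimensions $1,3,2$, and only the last is isomorphic to its twist by the sign. So $\Omega^2$ is a multiple of the spin-zero projector. ∎

**Proposition 1** *A qubit basis with $\mathfrak g\ne0$ is local, monomial or interacting.*

**Proof.** If $\dim\mathfrak l=1$, apply Lemma 2(2) to $\mathfrak g$. Otherwise $\mathfrak l=\mathfrak{su}(2)$. If $F$ is not interacting, then $L_2=0$ and $\mathfrak g$ consists of sums of one-wire terms. Brackets of elements sharing one wire give all one-wire Pauli operators. A conjugate of one of these is a sum of traceless one-wire terms whose square is $1$, so it has a single term. Apply Lemma 2(1). ∎

### 3.2 Finite Case

**Proposition 2** *If every $\Gamma_n$ is finite, the qubit basis $F$ is local, Clifford or monomial.*

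The proof takes the rest of this section. A *place* is an embedding $\sigma:\overline{\mathbb Q}\to\mathbb C_p$, where $p$ is a prime or $\infty$ and $\mathbb C_\infty=\mathbb C$. The inclusion in $\mathbb C$ is the *main place*.

A *framing* assigns to each place a matrix $A_\sigma\in SL_2(\mathbb C_p)$. The matrix must depend only on the restriction of $\sigma$ to a fixed number field, and must equal $1$ for almost all $p$. A framing gives $E=\overline{\mathbb Q}^2$ the norms $\|x\|_\sigma=\|A_\sigma\sigma(x)\|$. Here we use the Euclidean norm for $p=\infty$ and the maximum norm otherwise.

Tensor products, duals, exterior powers, subspaces and quotients inherit norms. We call all of these *normed spaces*. The *height* of a normed space $B$ with basis $b_1,\dots,b_r$ is
$$H(B)=2\sum_{p\le\infty}\ \operatorname{avg}_\sigma\ \log\|b_1\wedge\dots\wedge b_r\|_\sigma .$$
The average is over the embeddings in $\mathbb C_p$ of a large enough number field, and logarithms are binary. By the product formula the choice of basis is irrelevant. We use the following standard facts.

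- $H(E)=0$, and the determinant identifies $E$ isometrically with $E^*$.
- $H(B)=H(B')+H(B/B')$ and $H(B^*)=-H(B)$.
- $H(B\otimes B')=H(B)\dim B'+H(B')\dim B$.
- A linear bijection of norm at most $1$ at every place does not increase height.
- If $B=\bigoplus B_i$ as a vector space, then $H(B)\le\sum H(B_i)$. Equality holds exactly when the sum is orthogonal at every place.

For a line $\ell\subset E$, let $\ell^\perp$ be its orthogonal complement at the main place.

**Lemma 4** *There is a framing, equal to $1$ at the main place, for which every element of $\Gamma$ is an isometry at every place and $H(\ell^\perp)=H(\ell)$ for all $\ell$.*

**Proof.** Let $g$, acting on $k$ wires, be the tensor product of all the gates. Let $K$ be a Galois number field containing $i$ and their entries. Write $A\cdot x$ for conjugation by $A$ on every wire. For each embedding $\tau:K\to\mathbb C_p$, put $x=\tau(g)$. We look for $A\in SL_2(\mathbb C_p)$ making $A\cdot x$ an isometry. Its tensor factors have finite order, so they are then isometries too.

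*Case $p=\infty$.* A matrix of order $2^k$ with eigenvalues of modulus one has squared Frobenius norm at least $2^k$, with equality exactly when it is unitary. So $g$ has minimal norm in its orbit, and this orbit is closed by the Kempf–Ness theorem [15]. Field automorphisms preserve Zariski closedness, so the orbit of $x$ is closed as well.

By [11, Theorem 1.1], the minimal norm on this orbit equals $\limsup_m\|\Pi x^{\otimes m}\|^{1/m}$, where $\Pi$ is the orthogonal projection onto the $SL_2$-invariants. The invariants are spanned by the wire permutations $\pi$. Hence $\|\Pi x^{\otimes m}\|$ is determined by the numbers $\operatorname{tr}(\pi^{-1}\pi')$ and $\operatorname{tr}(\pi^{-1}x^{\otimes m})$. These are character values of the finite group $\tau(\Gamma_{km})$. Computing in an equivalent unitary representation gives $\|\Pi x^{\otimes m}\|^2\le2^{km}$. So the point of minimal norm is unitary.

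*Case $p<\infty$.* Let $\lambda=\inf_A\|A\cdot x\|\ge1$, where the norm is the largest absolute value of an entry. We first show that the infimum is attained. Up to an isometry,
$$A=\begin{pmatrix}t&0\\0&t^{-1}\end{pmatrix}\begin{pmatrix}1&z\\0&1\end{pmatrix},$$
and the entries of $A\cdot x$ are $t^{w_i}f_i(z)$ for polynomials $f_i$. Replacing $z$ by the nearest root of any nonzero $f_i$ increases no $|f_i(z)|$. So finitely many $z$ suffice. For each of them, the logarithm of the norm is a convex piecewise linear function of $\log|t|$ that is bounded below, and it attains its minimum.

Take a minimizing $A$ and divide $A\cdot x$ by a largest entry. Its reduction over $\overline{\mathbb F}_p$ does not have $0$ in its orbit closure. Otherwise the Hilbert–Mumford criterion would give coordinates in which all entries of size $\lambda$ have $w_i>0$, and taking $|t|$ slightly below $1$ would lower the norm.

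By Seshadri's theorem [23], some homogeneous invariant $Q$ with integer coefficients and degree $m>0$ is nonzero on this reduction. Thus $|Q(x)|=\lambda^m$. Every integral multilinear invariant is an integer combination of traces against wire permutations [9]. Polarizing, $m!\,Q(x)$ is an integer combination of the algebraic integers $\operatorname{tr}(\pi x^{\otimes m})$. So $\lambda^m\le|m!|_p^{-1}\le p^m$.

The same argument applies to $x^{\otimes j}$ and gives $\lambda^j\le p$ for every $j$. Hence $\lambda=1$. Since $A\cdot x$ has finite order, it is an isometry.

Finally, the embeddings come in pairs $\tau\neq\tau'$ that differ by complex conjugation on $K$, and $\tau'(g)=\tau(g)^{-T}$. So we may take $A_{\tau'}=A_\tau^{-T}$. We may also take $A=1$ at the main place and for almost all $p$. Let $\epsilon=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Since $A\epsilon=\epsilon A^{-T}$, the map $v\mapsto\epsilon\bar v$ only permutes the norms of $v$ among the places. It sends $\ell$ to $\ell^\perp$. ∎

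Fix this framing. Put
$$\alpha=\min\{1/2,\ \inf_\ell H(\ell)\},\qquad\Sigma=\{\ell\subset E:H(\ell)=\alpha\}.$$
From $H(\ell)+H(\ell^\perp)\ge H(E)$ we get $\alpha\ge0$. We also use the numbers
$$a_i=i\log(1+1/i),\qquad\beta_j=\prod_{i=0}^j\binom ji .$$
The $a_i$ increase from $1$ to $\log e<3/2$. They satisfy
$$\sum_{i\le j}a_i=\log\frac{(j+1)^j}{j!},\qquad\log\beta_j=\sum_{i<j}(j-i)a_i .$$

The space of symmetric tensors in $E^{\otimes j}$ has height $\log\beta_j\sim(j^2/2)\log e$. It is spanned by the $j$-th powers of any $j+1$ distinct lines. Since $\log e>1$, only finitely many lines have height at most $1/2$. In particular $\Sigma\ne\emptyset$ when $\alpha<1/2$.

**Lemma 5** *Let $W,M$ be normed spaces and $B\subseteq W\otimes M$. Suppose $B$ and $M$ have bases $b_1,\dots,b_r$ and $m_1,\dots,m_r$ with*
$$b_i\in u_i\otimes m_i+W\otimes\langle m_1,\dots,m_{i-1}\rangle,\qquad u_i\ne0 .$$
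*Then $H(B)\ge H(M)+\sum H(\langle u_i\rangle)$. If equality holds, then $M=\bigoplus M_u$ and $B=\bigoplus u\otimes M_u$, summed over the distinct lines $u=\langle u_i\rangle$. In that case, at every place there are unit vectors $\hat u$ on these lines such that the map $T:M\to B$, given by $m\mapsto\hat u\otimes m$ on $M_u$, is an isometry.*

**Proof.** At each place, the distance of $b_i$ from the span of its predecessors is at least $\|u_i\|$ times the corresponding distance for $m_i$. This gives the inequality, and global equality forces equality at every place.

At an infinite place, orthonormalize both bases. Equality then says that $b_i$ is a multiple of $u_i\otimes m_i$. This gives the decompositions, with the spaces $M_u=\{m:u\otimes m\subseteq B\}$ orthogonal, and it shows that $T$ is an isometry there.

At a finite place the residue field is infinite. So there are a functional $\varphi$ of norm $1$ and unit vectors $\hat u$ with $\varphi(\hat u)=1$ for all $u$. The map $\varphi\otimes1:B\to M$ has norm at most $1$ and, by equality, preserves the norm on the top exterior power. It is therefore an isometry, and its inverse is $T$. ∎

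The *support* of a subspace $B\subseteq E\otimes E^{\otimes(n-1)}$ is the least $M$ with $B\subseteq E\otimes M$. Put $\psi_n(r)=\alpha r\log(2^n/r)$.

**Lemma 6** *Let $\alpha>0$. Every subspace $B\subseteq E^{\otimes n}$ of dimension $r\ge1$ satisfies $H(B)\ge\psi_n(r)$. Call $B$ extremal if equality holds. In that case, for each wire, the support $M$ on the other wires is extremal, and the wire has one of three types.*

- *Free: $B=E\otimes M$.*
- *Classical: $\dim M=r$ and $B=\bigoplus\ell\otimes M_\ell$ with $\ell\in\Sigma$, with equality in Lemma 5.*
- *Entangled: $\alpha=1/2$, $\dim M=2r$, and the contraction $E^*\otimes B\to M$ is a multiple of an isometry at every place.*

*In particular, extremal subspaces have dimension a power of two.*

**Proof.** We use induction on $n$, the case $n=0$ being trivial. By Kronecker's classification of matrix pencils [12, Ch. XII], the pair $(B,M)$ is a direct sum of blocks $B'\subseteq E\otimes M'$ of three kinds.

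(i) Square blocks. These are triangular as in Lemma 5, and we filter them into blocks $\ell\otimes M'$ with $\dim M'=1$.

(ii) For $j\ge1$, $M'\cong\mathrm{Sym}^jE$ as a vector space, and $B'$ is the $j$-dimensional kernel of multiplication $E\otimes\mathrm{Sym}^jE\to\mathrm{Sym}^{j+1}E$.

(iii) For $j\ge0$, $\dim M'=j+1$ and $\dim B'=j+2$, and the annihilator of $B'$ is of kind (ii) or is zero.

Put $r'=\dim B'$ and $t=r'/\dim M'$. We claim that, whatever the norms on $M'$,
$$H(B')\ge tH(M')+\alpha r'\log(2/t).\tag{3}$$
Equality is possible only in kind (i) with $\ell\in\Sigma$, in kind (ii) with $j=1$ and $\alpha=1/2$, and in kind (iii) with $j=0$. For kind (i) this is immediate.

For kind (ii), take a basis $e_0,e_1$ of $E$ of determinant $1$, and put
$$m_i=e_0^{j-i}e_1^i,\qquad b_i=e_0\otimes m_i-e_1\otimes m_{i-1}.$$
The wedges $\mathbf m=m_0\wedge\dots\wedge m_j$ and $\mathbf b=b_1\wedge\dots\wedge b_j$ do not depend on this basis, because $SL_2$ acts with determinant $1$. So at each place we may take $e_0,e_1$ orthonormal.

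At a finite place, $\|\bigwedge_i(m_i-zm_{i-1})\|\le\|\mathbf b\|$ whenever $|z|\le1$. Hence each coefficient $\bigwedge_{l\ne i}m_l$ of this polynomial has norm at most $\|\mathbf b\|$. The wedge of these $j+1$ coefficients has norm $\|\mathbf m\|^j$. Thus $\|\mathbf m\|^j\le\|\mathbf b\|^{j+1}$.

At an infinite place, regard $\log\|\mathbf b\|^2-t\log\|\mathbf m\|^2$ as a function of the Hermitian form on $M'$. Write that form as $\langle e^{S}\cdot,\cdot\rangle$, relative to the $SU(2)$-invariant form with $\|m_i\|^2=1/\binom ji$. On each line through $S=0$ the function is convex, being the logarithm of a sum of exponentials minus an affine function. Its derivative at $0$ is $SU(2)$-invariant and vanishes on scalars, so it is zero by Schur's lemma. The minimum is therefore at $S=0$. There $\|\mathbf m\|^2=1/\beta_j$ and $\|\mathbf b\|^2=(j+1)^j/(j!\,\beta_j)$.

Summing over the places gives $H(B')-tH(M')\ge\gamma_j$, where
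$$\gamma_j=\sum_{i\le j}a_i-\frac{\log\beta_j}{j+1}=\frac1{j+1}\sum_{i=1}^j(i+1)a_i\ \ge\ \frac j2+\frac j{j+1}.$$
On the other hand, $\frac{r'}2\log(2/t)=(j+a_j)/2$. This equals $\gamma_1$ for $j=1$. It is strictly smaller than $\gamma_j$ for $j\ge2$, since $a_2<4/3$ and $a_j<3/2$.

In kind (iii), the annihilator has height $H(B')-2H(M')$, so again $H(B')-tH(M')\ge\gamma_j$, with $\gamma_0=0$. Here $\frac{r'}2\log(2/t)$ is $0$ for $j=0$, and is less than $(j+1)/2\le\gamma_j$ for $j\ge1$. This proves the claim.

Now order the blocks so that $t_1\ge t_2\ge\cdots$. Let $M_1\subset M_2\subset\cdots$ be the resulting filtration of $M$. Put $s_i=\dim M_i$ and $r_i=t_i(s_i-s_{i-1})$. The corresponding successive quotients of $B$ map with norm at most $1$ onto the blocks in $E\otimes(M_i/M_{i-1})$. By (3),
$$H(B)\ge\sum_i\big[t_i\big(H(M_i)-H(M_{i-1})\big)+\alpha r_i\log(2/t_i)\big].$$
Each $H(M_i)$ has a nonnegative total coefficient, so induction gives
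$$H(B)\ge\sum_i\big[\psi_n(t_is_{i-1}+r_i)-\psi_n(t_is_{i-1})\big]\ge\psi_n(r).$$
The last step uses $t_is_{i-1}\le r_1+\dots+r_{i-1}$ and the strict concavity of $\psi_n$.

Equality forces $M$ to be extremal, all $t_i$ to agree, and equality in (3). So $t$ is $2$, $1$ or $1/2$, and the first two values give the free and classical types.

For $t=1/2$ the contraction is bijective and $H(M)=2H(B)-2r$. At finite places the contraction has norm at most $1$. At infinite places its squared Frobenius norm is $r$, so its squared determinant is at most $2^{-2r}$. The height identity forces equality in all these determinant bounds, which gives the entangled type. ∎

**Proof of Proposition 2.** The gates preserve heights. There are three cases.

*Case 1: $\alpha=0$.* Take $\ell\in\Sigma$. Then $\ell$ and $\ell^\perp$ are orthogonal at every place. The corresponding product basis $(e_x)$ is orthogonal everywhere, and its lines have height $0$. A nonzero entry $g_{yx}$ of a gate satisfies $|g_{yx}|\,\|e_y\|\le\|e_x\|$ at every place. The product formula forces equality. At the main place, equality leaves no room for another nonzero entry in the column. So $F$ is monomial.

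*Case 2: $\alpha>0$ and $\Sigma\ne\emptyset$.* Consider a classical wire of an extremal subspace $B=\bigoplus\ell\otimes M_\ell$, and suppose $q$ lines occur. Applying the isometry $T$ of Lemma 5 twice shows that $\bigoplus\ell\otimes\ell\otimes M_\ell$ has height $H(M)+2\alpha r$. So it is extremal. Passing repeatedly to supports, the span of the $q$ lines $\ell\otimes\ell$ is extremal too.

This span has dimension $\min(q,3)$, which must be a power of two. Hence $q\le2$. If $q=2$, the span has classical wires, and Lemma 5 shows that the two lines are orthogonal at every infinite place. Call such a pair *totally orthogonal*.

Let $R_\ell$ be the reflection that is $1$ on $\ell$ and $-1$ on $\ell^\perp$. For $\ell\in\Sigma$, the subspace $\ell\otimes E^{\otimes(k-1)}$ is extremal, and so is its image under a gate $g$. This image has half the full dimension. So none of its wires is entangled, and each classical wire has full support. By the previous paragraph, the reflection in this image factors at every wire. Thus $g$ conjugates $R_\ell$, placed on any wire, to a tensor product of identities and reflections $R_{\ell'}$ with $\ell'\in\Sigma$, up to sign.

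If $\Sigma$ is a single pair $\{\ell,\ell^\perp\}$, then $F$ is monomial. Suppose it is larger. If $q=2$ never occurs, each of these tensor products involves one wire, and $F$ is local by Lemma 2(1).

Otherwise $\Sigma$ contains a totally orthogonal pair. Write any other line of $\Sigma$ as $\langle x+y\rangle$, where $x$ and $y$ span the two lines of the pair. At finite places,
$$|\det(x,y)|^2=|\det(x+y,x)|\,|\det(x+y,y)|\le\|x+y\|^2\|x\|\,\|y\|.$$
At infinite places the same bound holds with an extra factor $1/2$, and is tight only if $\|x\|=\|y\|$. The product formula gives $0\le4\alpha-2$. Since $\alpha\le1/2$, all these bounds are tight.

Hence $R_{\langle x+y\rangle}$ anticommutes with $R_{\langle x\rangle}$, and the pair $\langle x\pm y\rangle$ is again totally orthogonal. The argument therefore applies to every pair in $\Sigma$. So the reflections of different pairs anticommute, and in suitable coordinates they are Pauli operators, including $X$ and $Z$. Thus $F$ is Clifford.

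*Case 3: $\Sigma=\emptyset$.* Now $\alpha=1/2$ and no wire is classical. Define a *link* to be an extremal $B\subseteq E\otimes E\otimes M$ in which both displayed wires are entangled and the support $M$ on the remaining wires has dimension $r=\dim B$.

We first show that a link decomposes as $B=\bigoplus u\otimes M_u$, with lines $u\subset E\otimes E$ and $M=\bigoplus M_u$. This is a known property of biunitary matrices with a two-dimensional factor, and we include the argument.

At the main place, view the inclusion of $B$ as a $2\times2$ matrix of maps $B\to M$. Write it as a multiple of $\sum_{\mu=0}^3q_\mu\otimes A_\mu$, where the $q_\mu$ are the quaternion units. This matrix and its block transpose are unitary after scaling. Transposition is unitarily equivalent to quaternion conjugation, so we may assume that both $\sum q_\mu\otimes A_\mu$ and $\sum q_\mu^\dagger\otimes A_\mu$ are unitary.

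Comparing coefficients of $q_1$ gives
$$\pm(A_0^\dagger A_1-A_1^\dagger A_0)=A_2^\dagger A_3-A_3^\dagger A_2$$
for both signs. The other coefficients, and the products in the other order, behave in the same way. So all $A_\mu^\dagger A_\nu$ and all $S_{\mu\nu}=A_\mu A_\nu^\dagger$ are Hermitian. Then $A_\mu A_\nu^\dagger A_\kappa A_\lambda^\dagger$ is symmetric in its four indices, and the $S_{\mu\nu}$ commute.

The projector onto $B$ is the block matrix $(S_{\mu\nu})$, and $\sum S_{\mu\mu}=1$. On each joint eigenspace of the $S_{\mu\nu}$ it is a $4\times4$ projector of rank one. This gives the decomposition. The lines $u$ are the finitely many first factors of product vectors in $B$, so they are algebraic.

We have $H(B)=H(M)+r$, and $H(u)\ge1$ by Lemma 6. So equality holds in Lemma 5 and every $u$ is extremal. At each place, $u$ is then spanned by an isometry $E^*\to E$.

Suppose first that every link has a single $u$. We claim that every extremal $B$ is a tensor product of copies of $E$ and of lines in pairs of wires. Use induction on $n$. A free wire factors off. If all wires are entangled, the support after removing one wire has dimension $2r\ge2$, so by induction it has a free wire. These two wires form a link, which factors off. This proves the claim.

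A $k$-wire gate spans a line of height $k$ in $E^{\otimes 2k}$, and this line is extremal. So it is a product of pairs. By invertibility each pair joins an input to an output, and $F$ is local.

Suppose instead that some link has several $u$. We claim that at some finite place two of the $\hat u$ have proportional reductions. If not, then at each finite place, for any $u\ne u'$, some functional $\varphi$ of norm $1$ takes the values $1$ and $0$ on $\hat u$ and $\hat u'$. Products of the operators $(\varphi\otimes1)T$ then give the projections onto the $M_u$, which therefore have norm $1$. So the sum $\bigoplus M_u$ is orthogonal at every place and $H(M)=\sum H(M_u)$. By Lemma 6 and strict concavity, this contradicts the extremality of $M$.

Fix a place $\sigma$, over a prime $p$, where $u$ and $u'$ have proportional reductions. Let $\mathcal G\supseteq\Gamma$ be the group of all algebraic operators on finitely many wires that are isometries at every place. For $x\in\mathcal G$, let $\delta(x)$ be its distance from the scalars in the operator norm at $\sigma$. The map $u'u^{-1}$, scaled to determinant $1$, is a nonscalar element of $\mathcal G$ with $\delta<1$.

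The eigenvalues of any $x\in\mathcal G$ have absolute value $1$ at all places, so they are roots of unity. A nonscalar $x$ is unitary, hence has two distinct eigenvalues, and these differ by at least $1/p$ at $\sigma$. So the infimum $\delta_0$ of $\delta$ over nonscalar elements lies in $[1/p,1)$.

Since $\delta(xyx^{-1}y^{-1})\le\delta(x)\delta(y)$, the elements with $\delta<\sqrt{\delta_0}$ commute up to scalars. They are not all scalar, and they form a set invariant under inversion and conjugation. Lemma 2(3) finishes the proof. ∎

## 4 The Dichotomy Theorem

A qubit basis is *basic* if it is local, Clifford or affine. Each of these conditions is a first-order statement over the reals with algebraic parameters. By Tarski's theorem it is decidable, and the change of coordinates can be taken algebraic. The Lie algebra of the closure of each $\Gamma_n$ has a basis of algebraic matrices. So the fixed vectors, projectors and representations chosen in this section can be taken algebraic as well.

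**Theorem 1** *(Dichotomy Theorem for the Learnability of Qubit Circuits) Let $F$ be a finite, inverse-closed set of qubit gates with algebraic entries. If $F$ is basic, then $\mathrm{CIR}(F)$ is polynomially learnable with plain queries. Otherwise:*

1. *Learning its polynomial-size circuits on $n$ wires, with $\varepsilon=1/4$, takes $2^{\Omega(n)}$ strong queries.*
2. *If quantum-secure one-way functions exist, $\mathrm{CIR}(F)$ is not polynomially predictable.*

**Proof of Theorem 1**

A circuit over a local basis is a wire permutation times one-wire gates. Feed half of a maximally entangled pair into wire $i$ and a fixed state into the others. Two-wire tomography finds where wire $i$ goes and which gate it undergoes. Precision $O(\varepsilon/n)$ for each wire suffices.

Clifford circuits are learned from $O(n^2)$ plain queries in [18].

Let $F$ be affine, with gates on at most $k$ wires. The target is $|x\rangle\mapsto\theta(x)|Ax+b\rangle$, and $n+1$ queries find $A$ and $b$. Up to a global phase we may assume $\theta(0)=1$. The phases of the gates generate a group isomorphic to a product of copies of $\mathbb Z$ and of cyclic groups of prime-power order. In these coordinates, each component $f$ of $\theta$ is a sum of at most $s$ bounded functions, each depending on $k$ affine forms in $x$.

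For fixed algebraic numbers, two distinct products with exponents $O(s)$ differ by at least $s^{-O(1)}$ [4, Theorem 3.1]. There are polynomially many such products. So repeated queries on $(|0\rangle+|x\rangle)/\sqrt2$ determine $\theta(x)$ exactly, with high probability. This gives membership queries to each component $f$.

Suppose $f$ takes values modulo $2^a$. A parity of variables equals $\sum_{S\ne\emptyset}(-2)^{|S|-1}x_S$, where $S$ runs over subsets of those variables and $x_S$ is their product. So $f$ is a polynomial of degree at most $ka$, and we interpolate it from the points of weight at most $ka$.

Otherwise $f$ has a Fourier expansion with $O(s)$ terms, over $\mathbb Z[1/2]$ or modulo an odd number. Choose a random linear map $R:\mathbb F_2^t\to\mathbb F_2^n$ with $2^t=\Theta(s^2/\varepsilon)$. With probability $1-O(\varepsilon)$, the characters that occur in $f$ remain distinct after composition with $R$. Compute the Fourier transforms of $f(Ry)$ and of each $f(Ry+e_i)$. The first lists the coefficients. A coefficient changes sign in the second exactly when its character involves $x_i$. This recovers $f$, and hence the circuit.

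Now let $F$ be non-basic. By Propositions 1 and 2, it is either interacting, or monomial and not affine. Section 4.1 shows that in both cases $F$ hides all boolean circuits. Lemma 1 then gives (1) and (2). ∎

### 4.1 Two Sources of Hardness

**Definition 2** *A clean code of width $t$ consists of a block of wires and an orthonormal pair of states on it, which encode $0$ and $1$. There may be a second such pair, orthogonal to the first, called the mirror. For every even permutation $V$ of $\{0,1\}^t$, the following operator on $t$ blocks must be within $2^{-N}$ of a word of length $\mathrm{poly}(N)$ in the generators of $\Gamma$. It acts as $V$ when all blocks lie in the code, as $V$ when all lie in the mirror, and as the identity on the orthogonal complement. The code is real if the same holds for all $V\in SO(2^t)$.*

A logical permutation gate on fewer than $t$ wires becomes even when padded with idle wires. Likewise an orthogonal gate acquires determinant $1$.

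Replacing every logical gate by its encoding is not yet enough. A learner could put one block outside the code and so switch off part of the circuit. The next lemma prevents this, and plays the role of the guards on constants in [8].

**Lemma 7** *Let $F$ have a clean code of width $t\ge4$. Let $C$ be a circuit of available logical gates, on wires that include three flag wires and some work wires. Suppose $C$ preserves the subspace where the work wires are $0$, and acts there as $V$ on the remaining wires, controlled by the first flag. Let $\hat V$ act on the encoded copies of this subspace as $V$ or $V^{-1}$, according as the first flag is $1$ or $0$, and as the identity on the orthogonal complement. Then $\hat V$ is within $2^{-N}$ of a circuit over $F$ whose size is polynomial in $N$ and in the size and width of $C$.*

**Proof.** We use Barrington's commutator construction [5]. For $h$ in the alternating group on the eight flag values, and for each non-flag block $i$, let $g_i(h)$ be an encoded gate that involves block $i$ and applies $h$ to the flags. If $i$ is a work block, make the gate conditional on that block being $0$.

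Each $g_i(h)$ applies $h$ under a condition that none of these gates changes. The commutator of two such operators applies the commutator of the two group elements, under the conjunction of the two conditions. Every element of the alternating group is a product of boundedly many commutators. So a balanced tree of commutators, of polynomial size, gives an operator $\Phi$ with the following property. It flips the first flag if all blocks lie in the code, or all lie in the mirror, and all work blocks encode $0$. On the orthogonal complement it is the identity.

The encoded circuit $\hat C$ preserves both the subspace where $\Phi$ acts and its complement. Hence $\hat C\,\Phi\,\hat C^{-1}\Phi^{-1}=\hat V$. Since this is a commutator, the phases used to normalize the gates cancel. ∎

Given a boolean circuit $f$, let $C$ compute $f(x)$ reversibly on the work wires, add it to a wire $y$ if the first flag is set, and uncompute. Then $V=V^{-1}$ is the membership oracle of $f$. To perform a strong query to $\hat V$, test coherently for the encoded subspace, decode, query $f$ and encode again. For the conjugate and the transpose, use the conjugate code states. The experiment $e_x$ encodes $x$ and reads $y$. So a basis with a clean code of width $4$ hides all boolean circuits.

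We need the Solovay–Kitaev theorem in the following form. If a finite inverse-closed set generates a dense subgroup of a compact Lie group, then every element of the commutator subgroup of the identity component is within $2^{-N}$ of a word of length $\mathrm{poly}(N)$. This follows from the version for connected semisimple groups [17], because the words that lie in that subgroup are dense in it.

**Theorem 2** *An interacting qubit basis has real clean codes of every width.*

**Proof.** Lemma 3 gives $P\otimes\mathfrak k\subseteq\mathfrak g$, where $P$ is the four-wire spin-zero projector and $\mathfrak k\cong\mathfrak{su}(2)$. Consider the Hermitian operators $a$ with $a\otimes\mathfrak k\subseteq\mathfrak g$. They form a linear space. Since $[\mathfrak k,\mathfrak k]=\mathfrak k$, this space contains the product of any two commuting members. Hence it contains their spectral projectors for nonzero eigenvalues.

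Apply this to $P_{1234}+P_{3456}$. An eigenvector for the eigenvalue $2$ is killed by the total spins of $\{1,2,3,4\}$ and of $\{3,4,5,6\}$. It is then killed by their commutators, which give the total spin of $\{3,4\}$. So it is the product of three singlets. Thus the projector onto any product of $3j$ singlets can serve as a control.

Choose a nonzero $Y\in\mathfrak k$, padded so that it acts on $m$ wires with $3\mid m$. On a register of $2m$ wires, let $e$ be a product of $m$ singlets. Let $f=Ye$, where $Y$ acts on one wire of each singlet. Then $f\ne0$, and $f\perp e$ because $Y$ is traceless. Scale $Y$ so that $\|f\|=1$.

On two registers,
$$\big[\,|e\rangle\langle e|\otimes Y,\ Y\otimes|e\rangle\langle e|\,\big]=|ef\rangle\langle fe|-|fe\rangle\langle ef|=:G .$$
So $iG$ lies in $\mathfrak g$, with any number of further controls $|e\rangle\langle e|$. On three registers,
$$[G_{12},G_{23}]=G_{13}\otimes\big(|f\rangle\langle f|-|e\rangle\langle e|\big)_2 .$$
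By induction on the number of letters $f$, we get $iG\otimes|c\rangle\langle c|\in\mathfrak g$ for every word $c$ over $\{e,f\}$.

Each of these generates the rotations in the plane of two words that differ by a transposition, and vanishes on the complement of that plane. Together they generate all rotations of the span of the words with $t$ letters $e$ and $t$ letters $f$, extended by the identity. Take $ef,fe$ as the code and apply the Solovay–Kitaev theorem. ∎

For monomial bases we use four results on permutation groups.

- A non-affine reversible gate, together with swaps, generates every weight-preserving permutation of bit strings, using $O(1)$ ancilla bits that are returned to their initial values [1].
- A primitive group of degree $D$ that does not contain the alternating group has order less than $4^D$ [22].
- For large $D$, a proper subgroup of $\mathrm{Alt}(D)$ of index less than $\binom D2$ is a point stabilizer [10, Theorem 5.2A].
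- Let $G$ act on $N$ points, and map onto a subgroup of $\mathrm{Sym}(D)$ containing $\mathrm{Alt}(D)$, where $D>\max(8,2+\log N)$. Call a point *affected* if the image of its stabilizer does not contain $\mathrm{Alt}(D)$. Then the image of the pointwise stabilizer of all unaffected points still contains $\mathrm{Alt}(D)$. This is Babai's Unaffected Stabilizers Theorem [3].

**Theorem 3** *A monomial qubit basis that is not affine has clean codes of every width.*

**Proof.** Let $m_0$ be large and odd, and put $m=tm_0$ and $w=t(m_0-1)/2$. Consider the permutation group induced by $\Gamma_m$ on $\{0,1\}^m$. By the first result, there is a string $z$ of bounded length with the following property. If $S$ is the set of strings of weight $w$ that begin with $z$, then the setwise stabilizer of $S$ induces $\mathrm{Sym}(S)$. Note that $|S|=\Omega(2^m/\sqrt m)$.

*A large alternating action.* In the orbit containing $S$, let $\Delta$ be the smallest block of imprimitivity containing $S$, and let $G$ be its stabilizer. The index of $G$ is $O(\sqrt m)<m$, so $G$ contains all even wire permutations.

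Let $\mathcal B$ be a system of maximal proper blocks of $G$ on $\Delta$. No block of $\mathcal B$ contains $S$, and $\mathrm{Sym}(S)$ is primitive. So the points of $S$ lie in distinct blocks. Hence $G$ induces on $\mathcal B$ a primitive group of order at least $|S|!>4^{2^m}$. This group contains $\mathrm{Alt}(\mathcal B)$.

*The affected strings.* Let $y\in\{0,1\}^m$ be affected. The image of its stabilizer meets $\mathrm{Alt}(\mathcal B)$ in a proper subgroup of index at most $2^m$. This is the stabilizer of a unique $\beta(y)\in\mathcal B$. The map $\beta$ is equivariant and sends each point of $\Delta$ to its block. Its fibers have a common size, which is $O(\sqrt m)$.

The fiber containing $x\in S$ is invariant under the even wire permutations that fix $x$. A string that is not constant on the zeros of $x$, or not constant on its ones, has at least $m/3$ images under these permutations. So it is not in the fiber. A constant string is not in the fiber either, since the fiber would then be invariant under all even wire permutations. Hence the fiber is $\{x\}$ or $\{x,\bar x\}$, where $\bar x$ is the complement of $x$. In particular all fibers have size at most two.

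*Removing the phases.* Let $T\subset S$ consist of five strings that agree outside five wires and have a single $1$ on those wires. Put $T'=\beta^{-1}\beta(T)$. For $h\in A_5$, let $C(h)$ apply the wire permutation $h$ to the strings in $T'$ and fix all other strings, with no phases.

Let $K\le\Gamma_m$ consist of the elements whose permutation lies in $G$, fixes every unaffected string, permutes $\beta(T)$ evenly and fixes the rest of $\mathcal B$. By Babai's theorem $K$ maps onto $A_5$, and so does its second derived group $K''$. Outside $T'$, the group $K$ acts by phases and by exchanges inside fibers. This action is metabelian, so $K''$ is exactly the identity outside $T'$.

The wire permutation $h$ normalizes $K''$, and therefore so does $C(h)$. In the group $K''C(A_5)$, the kernel of the action on $\beta(T)$ is solvable, and together with $K''$ it generates the whole group. So $K''C(A_5)/K''$ is a solvable quotient of $A_5$, and is trivial. Thus $C(h)\in\Gamma_m$.

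Taking 3-cycles $h$ and permuting wires, we obtain 3-cycles that connect all strings of weight $w$. They generate the alternating group on these strings. If the fibers have size two, each element also acts in mirror fashion on the strings of weight $m-w\neq w$. All other strings are fixed. Take as the code two strings of length $m_0$ and weight $(m_0-1)/2$, with their complements as the mirror if the fibers have size two. ∎

This completes the proof of Theorem 1. Real codes give a further consequence, which needs no cryptographic assumption.

**Theorem 4** *Let $F$ be a qubit basis that is neither basic nor monomial. If $\mathrm{CIR}(F)$ is polynomially predictable, then so is $\mathrm{CIR}(F')$ for every qubit basis $F'$.*

**Proof.** By Propositions 1 and 2, $F$ is interacting, so Theorem 2 applies. Let $Q$ be the projector onto $(|0\rangle+i|1\rangle)/\sqrt2$ on one extra wire. The map
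$$U\mapsto V=U\otimes Q+\bar U\otimes\bar Q$$
is a homomorphism into the real orthogonal matrices. It turns a circuit $U$ over $F'$, controlled by a flag, into a circuit of finitely many kinds of orthogonal gates. Apply Lemma 7 with a large enough width and no work wires.

Strong queries to $\hat V$ can be performed with strong queries to $U$. An experiment on $U$ becomes an experiment on $\hat V$ with the same acceptance probability: encode the wires, set the first flag to $1$, and put the extra wire in the range of $Q$. Run the predictor for $F$, with $N=O(n+s+1/\varepsilon)$ large enough to make the total approximation error negligible. ∎

### 4.2 Wires of Higher Dimension

Let $d$ be arbitrary. A gate is *torsion-free* if the group generated by the ratios of its eigenvalues contains no root of unity except $1$. Every gate has a torsion-free power.

A basis is *split* if there is an orthogonal decomposition $\mathbb C^d=\bigoplus V_a$ with the following property. Every gate is a product of one-wire gates that preserve each $V_a$ and of a gate that is scalar on each $V_{a_1}\otimes\dots\otimes V_{a_k}$.

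**Theorem 5** *Let $F$ be a basis of torsion-free gates on wires of any dimension. If $F$ is split, then $\mathrm{CIR}(F)$ is polynomially learnable. Otherwise, learning its polynomial-size circuits with $\varepsilon=1/4$ takes $2^{\Omega(n)}$ strong queries. In that case $\mathrm{CIR}(F)$ is also not polynomially predictable, provided that some quantum-secure pseudorandom function has polynomial-size formulas.*

**Proof.** A circuit over a split basis is the product of a wire permutation, one-wire gates, and a phase $\theta(a_1,\dots,a_n)$. The phase is a product of factors that each depend on at most $k$ labels.

Run the algorithm for local bases, with the fixed state in $V_1$. It finds the permutation and the one-wire gates, the latter multiplied by one-wire phases. Undo these. Then estimate the remaining phase, relative to its value at $(1,\dots,1)$, at all label strings with at most $k$ labels different from $1$. By inclusion–exclusion, every other value is a product of $n^{O(k)}$ of these values and their inverses. So precision $\varepsilon/n^{O(k)}$ suffices.

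Modulo scalars, the powers of a torsion-free gate are dense in a torus. So the gate is a multiple of $e^{iX}$ for some $X\in\mathfrak g$. If $F$ is not interacting, then $X$ is a sum of one-wire terms from $\mathfrak l$ and of terms with all legs in $\mathfrak z$. The joint eigenspaces of $\mathfrak z$ then split $F$.

It remains to show that an interacting basis hides formulas. Exponentiate Lemma 3, and restrict to the finite perfect subgroup $SL_2(5)$ of $SU(2)$. For each control block this gives the operators
$$\prod_j\big(P_j\otimes\rho_j(h)+(1-P_j)\otimes1\big),$$
to which the Solovay–Kitaev theorem applies. Use one target and $n+2$ control blocks. On a joint eigenspace of all the projectors, each index $j$ sees a bit string $(c^j,y^j,x^j)\in\{0,1\}^{2+n}$.

Given a formula $f$, balance it to logarithmic depth and apply Barrington's construction to $c\wedge\neg y\wedge f(x)$. Conjunctions are products of commutators. Every leaf is conjoined with $c$, and negations use the operator controlled by $c$ in place of a constant. Since the $\rho_j$ commute, we obtain in polynomial size an operator $U_f$ that acts on the target as
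$$\prod_j\rho_j(h)^{\,c^j(1-y^j)f(x^j)} .$$
We take $h$ of order $4$. The top gate is a conjunction, so global phases cancel. A strong query to $U_f$ costs $O(1)$ queries to $f$.

For the experiment $e_x$, choose joint eigenvectors $v_1,v_0$ of the $P_j$ with $P_1v_1=v_1$ and $P_1v_0=0$. Put $v_1$ in block $c$, $v_0$ in block $y$, and $v_{x_i}$ in block $i$. The target then undergoes $\rho(h)^{f(x)}$, where $\rho$ is the product of those $\rho_j$ with $P_jv_1=v_1$ and $P_jv_0=0$.

A product of commuting nontrivial representations of $SU(2)$ is nontrivial. So $\rho(h)$ has two opposite eigenvalues, and it sends some fixed target state to an orthogonal one. Testing for that state reveals $f(x)$. Lemma 1 completes the proof. ∎
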